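# Controlled Query Evaluation under Epistemic Dependencies beyond DL-Lite

Claude

*Autonomous unpublished manuscript*

## Abstract

In Controlled Query Evaluation (CQE), a query is skeptically entailed if it follows from every maximal set of true conjunctive queries that complies with a data protection policy. For policies made of epistemic dependencies, this problem has been studied over DL-Lite$_{\mathcal R}$. We determine its data complexity for the Horn Description Logic $\mathcal{ELRI}$, which has inverse roles and regular role chains (but no equality and no inclusions $\top\sqsubseteq C$), and for its main fragments. Without role chains the problem is coNP-complete. Without inverse roles, or without existential right-hand sides, it is ExpTime-complete; these fragments are the cores of OWL 2 EL and OWL 2 RL. In the whole logic it is 2ExpTime-complete, although ordinary query answering takes polynomial time in the data. For acyclic policies, by contrast, we prove polynomial data complexity for the whole logic. Finally, we give fixed TBoxes, policies and queries that make the problem undecidable in $\mathcal{ALC}$, in $\mathcal{EL}$ with non-regular role chains and, for unions of conjunctive queries, in OWL 2 RL with functional roles and hasValue restrictions.

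## 1 Introduction

Controlled Query Evaluation (CQE) protects confidential data by placing a censor between an information system and its users. The censor withholds answers so that what is released never violates a declarative policy [Sicherman et al., 1983; Biskup and Bonatti, 2004; Bonatti and Sauro, 2013].

Cima et al. [2024a] proposed to write policies over Description Logic (DL) ontologies as *epistemic dependencies* (EDs), a class of rules due to Console and Lenzerini [2020]. For example, a company may adopt the rules

$$\delta_1 = K\,\mathsf{Insider}(\mathsf{ann})\to K\bot,\qquad \delta_2=\forall y\,\big(K\,\exists x\,\mathsf{reportsTo}(x,y)\to K\,\mathsf{Public}(y)\big).$$

The first hides that Ann is an insider. The second allows users to identify a manager only if they also know that the manager holds a public position.

An *optimal CQ-censor* is a maximal set of entailed Boolean conjunctive queries (BCQs) that satisfies the policy [Lembo et al., 2019]. A query is *SC-entailed* if it follows from every optimal CQ-censor, and *IC-entailed* if it follows from their intersection. For DL-Lite$_{\mathcal R}$, Cima et al. [2024a] proved that both problems are coNP-complete in data complexity, and in AC$^0$ for acyclic policies. They left $\mathcal{EL}$ and the OWL 2 profiles [Motik et al., 2012] for future work.

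Their upper bounds use the fact that, in DL-Lite$_{\mathcal R}$, only BCQs of bounded length matter. One recursive axiom destroys this property. Add $\exists\mathsf{reportsTo}.\mathsf{Insider}\sqsubseteq\mathsf{Insider}$ to our example. Suppose that a single chain of $n$ reporting steps leads from Ann to Bob, an insider and the only person with a public position. A censor may release the BCQ saying that such a chain exists, and must then hide that Bob is an insider. By $\delta_2$ the intermediate managers cannot be named, so this BCQ cannot be split into shorter ones. The search space is therefore infinite, and even decidability is unclear.

We settle the problem for $\mathcal{ELRI}$, the extension of $\mathcal{EL}$ with inverse roles, disjointness and regular role chains. As in DL-Lite$_{\mathcal R}$, inclusions $\top\sqsubseteq C$ are excluded throughout. All results concern data complexity, so the TBox, the policy and the query are fixed.

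- SC- and IC-entailment of unions of BCQs (BUCQs) are **coNP-complete** without role chains, **ExpTime-complete** for the cores of OWL 2 EL and OWL 2 RL, and **2ExpTime-complete** for $\mathcal{ELRI}$. ExpTime-hardness needs only one transitive role with one subrole (Section 4.1).
- For **acyclic** policies, both problems are **PTime-complete** in all these logics (Section 4.2).
- SC-entailment becomes **undecidable** with non-regular chains, with disjunction, or with functional roles and hasValue restrictions. The first two results hold for atomic queries and denial policies. The third holds in OWL 2 RL, and uses a union of three BCQs and a cyclic policy (Section 5).

In particular, skeptical CQE over OWL 2 EL provably has no algorithm that is polynomial in the data. The reason is that one released query may mention the same constants many times, attached to different anonymous objects. EDs control which constants may appear together, and so they can force the query to spell out a whole computation. Under an acyclic policy, only boundedly many constants turn out to matter.

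| TBox language | Acyclic policies | Arbitrary policies |
|---|---|---|
| DL-Lite$_{\mathcal R}$ [Cima et al., 2024a] | in AC$^0$ | coNP-c |
| $\mathcal{EL}$, $\mathcal{ELHI}$ | PTime-c | coNP-c |
| $\mathcal{ELR}$ (core of OWL 2 EL) | PTime-c | ExpTime-c |
| $\mathcal{RL}$ (core of OWL 2 RL) | PTime-c | ExpTime-c |
| $\mathcal{ELRI}$ | PTime-c | 2ExpTime-c |
| $\mathcal{ALC}$; $\mathcal{EL}$ with arbitrary chains | undecidable | undecidable |
| OWL 2 RL | open | undecidable (SC) |

*Table 1: Data complexity of SC- and IC-entailment of BUCQs; "-c" means complete. The logics are defined in Section 2.*

Among earlier results, the closest after those of Cima et al. [2024a] concern skeptical reasoning under denial policies in DL-Lite$_{\mathcal R}$ and $\mathcal{EL}_\bot$ [Lembo et al., 2019; Cima et al., 2024b]. Marconi et al. [2025] combine EDs with censors made of ground atoms. Cuenca Grau et al. [2015] treat Datalog and the OWL 2 profiles, but ask whether one optimal censor has a finite representation. Our tractability result contrasts with the NP-hardness, in $\mathcal{EL}$, of deciding whether a fact belongs to a minimal set of facts entailing a given atom [Bienvenu et al., 2026]. Our algorithm uses automata on Datalog expansions, a technique from query containment [Chaudhuri and Vardi, 1997; Calvanese et al., 2005].

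Table 1 collects the results. The proofs of three technical lemmas are in the appendix.

## 2 Preliminaries

We use concept names, role names, constants, labeled nulls and variables. A *role* is a role name $r$ or its inverse $r^-$, and $r^-(t,t')$ stands for $r(t',t)$. Conjunctive queries (CQs), BCQs and BUCQs are as usual, and $\bot$ is a CQ that never holds.

An *ABox* is a finite set of atoms over constants and nulls. We identify it with the BCQ obtained by reading its nulls as existential variables. The *sum* $N\oplus N'$ of ABoxes is their union after renaming nulls apart; infinite sums are defined in the same way. Homomorphisms fix constants. A *walk* with label $R_1\cdots R_k$ is a sequence $d_0,\dots,d_k$ such that $R_i(d_{i-1},d_i)$ holds for all $i$.

Concepts are given by $C::=\top\mid A\mid C\sqcap C\mid\exists R.C$. An $\mathcal{ELRI}$ *TBox* is a finite set of inclusions $C\sqsubseteq C'$ and $R_1\circ\dots\circ R_k\sqsubseteq R$ with $k\ge1$, and of negative axioms $C\sqsubseteq\bot$ and $R\sqsubseteq\neg R'$, subject to two conditions.

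1. Every left-hand side contains a predicate.
2. For every role $R$ the language $L_R$ is regular. Here $L_R$ consists of the words obtained from $R$ by zero or more rewriting steps $S\to S_1\cdots S_k$ or $S^-\to S_k^-\cdots S_1^-$, for inclusions $S_1\circ\dots\circ S_k\sqsubseteq S$.

Condition 2 follows from the regularity condition of $\mathcal{SROIQ}$ [Horrocks et al., 2006]. We use four fragments:

- $\mathcal{ELHI}$ has only role inclusions with $k=1$, and contains DL-Lite$_{\mathcal R}$;
- $\mathcal{ELR}$ has no inverse roles;
- $\mathcal{RL}$ has no $\exists$ on right-hand sides;
- $\mathcal{EL}$ has neither inverse roles nor role axioms.

Cima et al. [2024a] interpret formulas under standard names. Models of all TBoxes in this paper remain models when isolated elements are added, and our theories mention finitely many constants. Their entailment of BUCQs is therefore ordinary entailment under unique names, and compactness applies.

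A model is *universal* if it maps homomorphically into every model. A theory with a universal model entails a BUCQ only if it entails one of its disjuncts. We recall the standard construction of universal models. It normalizes the TBox, drops the negative axioms, and replaces each $\exists R.A\sqsubseteq B$ by inclusions that run an automaton for $L_R$ (see Horrocks et al. [2006] and Ortiz et al. [2011]).

**Proposition 1.** *For every $\mathcal{ELRI}$ TBox $\mathcal T$ there is a TBox $\mathcal T_0$, possibly with fresh concept names, whose axioms have the forms $A_1\sqcap\dots\sqcap A_k\sqsubseteq B$, $\exists R.A\sqsubseteq B$, $\exists R.\top\sqsubseteq B$ and $A\sqsubseteq\exists R.B$, and which has the following properties. Call a finite set of concept names a* type *if it is closed under the consequences of $\mathcal T_0$.*

1. *For each type $\tau$ there is a tree-shaped model $U_\tau$ of $\mathcal T_0$, of bounded degree, whose root has type $\tau$. Its subtree at a node of type $\tau'$ is $U_{\tau'}$. It maps into any model of $\mathcal T_0$ at any element satisfying $\tau$.*
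2. *Let $U(N)$ be obtained from an ABox $N$ by attaching to each term a copy of $U_\tau$, where $\tau$ is the type entailed for that term. Then $U(N)$ is a universal model of $\mathcal T_0\cup N$.*
3. *Let $M(N)$ be obtained from $U(N)$ by adding $R(d,d')$ whenever a walk from $d$ to $d'$ has its label in $L_R$, and forgetting the fresh names. If $\mathcal T\cup N$ is consistent, then $M(N)$ is a universal model of it.*

*For $\mathcal{ELR}$, $\mathcal T_0$ has no inverse roles and tree edges point away from the root. For $\mathcal{RL}$, the trees are single nodes. The construction also applies to infinite sums.*

We also use *conjunctive two-way regular path queries* (C2RPQs). Their binary atoms are finite automata that read roles along a walk and may test concept names.

**Proposition 2** ([Ortiz et al., 2011; Bienvenu et al., 2014, Corollary 4.2]). *Entailment of C2RPQs from $\mathcal{ELHI}$ ontologies is in ExpTime in combined complexity and in PTime in data complexity.*

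Together, the two propositions show that ordinary BCQ entailment in $\mathcal{ELRI}$ has polynomial data complexity.

## 3 Framework

In this section we recall the definitions of Cima et al. [2024a] and then characterize non-entailment by finite objects.

**Epistemic dependencies.** A *policy* is a finite set of rules of the following kind.

**Definition 1.** An *ED* is a sentence $\forall\vec x_1,\vec x_2\,(K q_b(\vec x_1,\vec x_2)\to K q_h(\vec x_2))$, where the *body* $q_b$ and the *head* $q_h$ are CQs with the indicated free variables. A theory $\Phi$ *satisfies* it if, for all tuples $\vec c_1,\vec c_2$ of constants, $\Phi\models q_b(\vec c_1,\vec c_2)$ implies $\Phi\models q_h(\vec c_2)$. A *denial* is an ED with a Boolean body and head $\bot$.

We omit the leading quantifiers from now on.

**Censors and entailment.** A *CQE instance* is a triple $\mathcal E=\langle\mathcal T,\mathcal A,\mathcal P\rangle$ such that $\mathcal T\cup\mathcal A$ is consistent and $\mathcal T$ satisfies the policy $\mathcal P$. We call a BCQ or an ABox *true* if $\mathcal T\cup\mathcal A$ entails it.

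**Definition 2.** A *(CQ-)censor* of $\mathcal E$ is a set $\mathcal C$ of true BCQs such that $\mathcal T\cup\mathcal C$ satisfies $\mathcal P$. It is *optimal* if it is maximal under inclusion. For a BUCQ $q$, we write $\mathcal E\models_{\rm SC}q$ if $\mathcal T\cup\mathcal C\models q$ for every optimal censor $\mathcal C$. We write $\mathcal E\models_{\rm IC}q$ if $q$ follows from $\mathcal T$ and the intersection of all optimal censors.

The two notions coincide on BCQs [Cima et al., 2024a, Theorem 1]. In $\mathcal{ELRI}$, a BUCQ is therefore IC-entailed iff one of its disjuncts is SC-entailed. So it suffices to prove our bounds for SC-entailment, using BCQs in the lower bounds.

A *ground dependency* is a pair $(b,h)$ obtained from the body and head of an ED by substituting constants for the free variables, such that $b$ is true. True BCQs mention only constants of $\mathcal A$, so there are polynomially many ground dependencies. The next lemma holds for all TBoxes in this paper.

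**Lemma 1.** *(a) Every censor is contained in an optimal one. (b) An optimal censor contains every BCQ that it entails together with $\mathcal T$. (c) Let $\mathcal C$ be optimal, and let $\mathcal G\not\subseteq\mathcal C$ be a set of true BCQs. Then there is a ground dependency $(b,h)$ such that $\mathcal T\cup\mathcal C\cup\mathcal G$ entails $b$ but not $h$. Moreover, $h\notin\mathcal C$ and $\mathcal T\cup\mathcal C\not\models b$.*

*Proof.* By compactness the union of a chain of censors is a censor, so (a) follows from Zorn's lemma. Adding consequences to a censor yields a censor, which gives (b). In (c), $\mathcal C\cup\mathcal G$ is not a censor, so it violates some $(b,h)$. Then $\mathcal T\cup\mathcal C\not\models h$, and hence $\mathcal T\cup\mathcal C\not\models b$. ∎

**Counterexamples.** The following notion plays the part of the *clashes* of Cima et al. [2024a].

**Definition 3.** A *task* is a pair $(H,g)$ of a true ABox and a true BCQ. An ABox $N$ *solves* it if $\mathcal T\cup(N\oplus H)\models g$.

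A *refutation* of a true BCQ $h_0$ is a sequence $(b_1,h_1),\dots,(b_l,h_l)$ of distinct ground dependencies in which $h_l$ is the only head that is not true. Its tasks are the pairs $(h_0\oplus\dots\oplus h_{j-1},\,b_j)$ for $1\le j\le l$.

A *counterexample* to a BUCQ $q$ consists of a refutation of each true disjunct of $q$ and a true ABox $N$ such that $\{N\}$ is a censor and $N$ solves the tasks of these refutations.

**Lemma 2.** *Let $\mathcal T$ be in $\mathcal{ELRI}$. Then $\mathcal E\not\models_{\rm SC}q$ iff $q$ has a counterexample.*

*Proof.* Given a counterexample, extend $\{N\}$ to an optimal censor $\mathcal C$. If $\mathcal T\cup\mathcal C$ entailed $q$, it would entail a true disjunct $h_0$. By induction along the refutation of $h_0$, it would entail every $b_j$ and $h_j$. This is impossible, because $h_l$ is not true.

Conversely, let $\mathcal C$ be optimal with $\mathcal T\cup\mathcal C\not\models q$, and let $h_0$ be a true disjunct. As long as $h_{j-1}$ is true, obtain $(b_j,h_j)$ from Lemma 1(c) with $\mathcal G=\{h_0,\dots,h_{j-1}\}$. The heads are distinct, so this ends in a refutation.

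By compactness, the sum $N$ of finitely many members of $\mathcal C$ solves the tasks of all these refutations. While $\mathcal T\cup N$ violates a ground dependency $(b,h)$, replace $N$ by $N\oplus h$. Since $\mathcal C$ is a censor, $\mathcal T\cup\mathcal C\models N$ holds throughout, so $N$ stays true. The process terminates, and then $\{N\}$ is a censor. ∎

The refutations have polynomial size. All the difficulty lies in the ABox $N$.

## 4 Algorithms and complexity results

We now fix $\mathcal T$, $\mathcal P$ and $q$, and measure complexity in the size of $\mathcal A$.

### 4.1 Arbitrary policies

We begin with the lower bounds.

**Lemma 3.** *There are a policy, a ground atom $q$, and TBoxes $\mathcal T_1$ and $\mathcal T_2$ such that SC-entailment of $q$ is ExpTime-hard for $\mathcal T_1$ and 2ExpTime-hard for $\mathcal T_2$. The TBox $\mathcal T_1$ is in $\mathcal{ELR}$ and $\mathcal{RL}$, and also in OWL 2 EL and OWL 2 RL. The TBox $\mathcal T_2$ is in $\mathcal{ELRI}$.*

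*Proof.* We use alternating machines that work on the $n$ tape cells holding their input and have a binary stack, initially empty. An *instruction* prints a symbol, moves the head, changes the state, and performs one operation from $\Gamma=\{\mathit{push}_0,\mathit{push}_1,\mathit{pop}_0,\mathit{pop}_1\}$. The operation $\mathit{pop}_a$ requires $a$ on top of the stack.

For each state and scanned symbol, some pairs $(\iota_1,\iota_2)$ of instructions are allowed. Inductively, a configuration is *accepting* if its state is final, or if both instructions of some allowed pair can be executed and lead to accepting configurations. This normal form loses nothing: an idle step is a push followed by a pop, and the top symbol is read by guessing it, popping it and pushing it back.

There is a fixed machine of this kind whose language is 2ExpTime-complete [Ladner et al., 1984]. If stack operations are ignored, there is one whose language is ExpTime-complete [Chandra et al., 1981]. One construction handles both cases.

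*The TBoxes.* For all $\gamma,\gamma'\in\Gamma$, the TBox $\mathcal T_1$ contains

$$\begin{gathered}
\mathsf{next}\sqsubseteq\mathsf{after},\qquad \mathsf{after}\circ\mathsf{after}\sqsubseteq\mathsf{after},\\
\exists\mathsf{val}.\mathsf{Mark}\sqcap\mathsf{Last}\sqsubseteq\mathsf{Full},\qquad
\exists\mathsf{val}.\mathsf{Mark}\sqcap\exists\mathsf{next}.\mathsf{Full}\sqsubseteq\mathsf{Full},\\
\exists\mathsf{tape}.\exists\mathsf{next}.\mathsf{Full}\sqcap\mathsf{Leaf}\sqsubseteq\mathsf{Acc},\\
\exists\mathsf{tape}.\exists\mathsf{next}.\mathsf{Full}\sqcap\exists\mathsf{succ}_{1,\gamma}.\mathsf{Acc}\sqcap\exists\mathsf{succ}_{2,\gamma'}.\mathsf{Acc}\sqsubseteq\mathsf{Acc}.
\end{gathered}$$

The TBox $\mathcal T_2$ adds, for $a\in\{0,1\}$ and $l\in\{1,2\}$,

$$\begin{gathered}
S\sqsubseteq\exists g_a.S,\qquad S\sqsubseteq\mathsf{Leaf},\qquad g_a\sqsubseteq\mathsf{succ}_{l,\mathit{push}_a},\qquad g_a^-\sqsubseteq\mathsf{succ}_{l,\mathit{pop}_a},\\
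g_a^-\sqsubseteq\mathsf{tape},\qquad\mathsf{tape}\circ\mathsf{tape}\sqsubseteq\mathsf{tape}.
\end{gathered}$$

*The policy.* Let $q=\mathsf{On}(o)$, and let $\mathit{cell}(x,y)$ abbreviate $\exists z,z'\,(\mathsf{tape}(x,z)\wedge\mathsf{after}(z,z')\wedge\mathsf{val}(z',y))$. The policy consists of

$$\begin{aligned}
&(1)&& K\,\exists x\,X(x)\to K\,\mathsf{On}(o)\quad\text{for }X\in\{\mathsf{Mark},\mathsf{Full},\mathsf{Acc}\},\\
&(2)&& K(\mathsf{On}(o)\wedge\mathsf{Key}(y))\to K\,\mathsf{Mark}(y),\\
&(3)&& K\,\mathsf{Acc}(o)\to K\bot,\\
&(4)&& K\,\exists x\,(\mathit{cell}(x,y)\wedge\mathit{cell}(x,y'))\to K\,\mathsf{Same}(y,y'),\\
&(5)&& K\,\mathit{cell}(o,y)\to K\,\mathsf{Init}(y),\\
&(6)&& K\,\exists x\,(\mathsf{Leaf}(x)\wedge\mathit{cell}(x,y))\to K\,\mathsf{Stop}(y),\\
&(7)&& K\,\exists x,x'\,(\mathsf{succ}_{l,\gamma}(x,x')\wedge\mathit{cell}(x,y)\wedge\mathit{cell}(x',y'))\to K\,\mathsf{Step}_{l,\gamma}(y,y')\quad\text{for all }l,\gamma.
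\end{aligned}$$

*The ABox.* For $1\le i\le n$, let $\Delta_i$ be the set of *cell constants* $d=(i,a,s,j,\chi)$. Here $a$ is the symbol in cell $i$, $s$ is a state and $j$ is a head position. The choice $\chi$ is either $\mathit{stop}$, in which case $s$ must be final, or a pair of instructions, which must be allowed for $s$ and $a$ if $i=j$. The ABox contains the following *table atoms*:

- $\mathsf{Key}(d)$ for every cell constant $d$;
- $\mathsf{Same}(d,d')$ if $d$ and $d'$ agree on $s$, $j$ and $\chi$;
- $\mathsf{Init}(d)$ if $d$ agrees with the initial configuration;
- $\mathsf{Stop}(d)$ if the choice of $d$ is $\mathit{stop}$;
- $\mathsf{Step}_{l,\gamma}(d,d')$ if the choice of $d$ is a pair $(\iota_1,\iota_2)$, the stack operation of $\iota_l$ is $\gamma$, and $d'$ has the state and head position that result from $\iota_l$. If $d$ and $d'$ describe the same cell, $d'$ must also have the resulting symbol.

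It also contains $\mathsf{On}(o)$, $\mathsf{Leaf}(o)$, $\mathsf{tape}(o,p_0)$ and $\mathsf{Last}(p_n)$, as well as $\mathsf{next}(p_{i-1},p_i)$, $\mathsf{val}(p_i,d)$ and $\mathsf{Mark}(d)$ for $1\le i\le n$ and $d\in\Delta_i$. For $\mathcal T_1$ we add all atoms $\mathsf{succ}_{l,\gamma}(o,o)$, and for $\mathcal T_2$ we add $S(o)$. The ABox is computable in polynomial time.

A *row* is a tuple in $\Delta_1\times\dots\times\Delta_n$ whose entries are pairwise related by $\mathsf{Same}$. It describes the tape, the state, the head position and a legal choice.

Let $M$ be the natural universal model of the ontology. Its *stack elements* are $o$ alone for $\mathcal T_1$, and the nodes of the binary tree generated at $o$ for $\mathcal T_2$. Every stack element satisfies $\mathsf{Leaf}$ and has a $\mathsf{tape}$-edge to $p_0$. All other $\mathsf{tape}$-edges join stack elements. The role $\mathsf{succ}_{l,\gamma}$ describes exactly the effect of $\gamma$ on the stack.

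We claim that the machine accepts iff $\mathcal E\not\models_{\rm SC}\mathsf{On}(o)$.

($\Rightarrow$) Take a finite accepting computation tree. We build an ABox $N$ that contains all table atoms. For each node $v$, let $x_v$ be $o$ if $v$ is the root and a fresh null otherwise. Let $(d_1,\dots,d_n)$ be the row of $v$. With fresh nulls $z_0,\dots,z_n$, add

$$\mathsf{tape}(x_v,z_0),\quad\mathsf{next}(z_{i-1},z_i),\quad\mathsf{val}(z_i,d_i)\ \ (1\le i\le n),\quad\mathsf{Last}(z_n).$$

Add $\mathsf{Leaf}(x_v)$ if $v$ is a leaf. Add $\mathsf{succ}_{l,\gamma}(x_v,x_{v'})$ if $v'$ is the $l$-th child of $v$ and is reached with operation $\gamma$.

Mapping $x_v$ to the stack of $v$ and $z_i$ to $p_i$ shows that $N$ is true. The TBox adds only $\mathsf{after}$-atoms to $N$. So the bodies of (1)–(3) are not entailed, and the heads required by (4)–(7) are table atoms. Hence $\{N\}$ is a censor.

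A censor containing $N$ and $\mathsf{On}(o)$ would entail all atoms $\mathsf{Mark}(d)$ by (2). It would then entail $\mathsf{Acc}$ at every $x_v$, from the leaves up, contradicting (3). So an optimal censor extending $\{N\}$ does not entail $\mathsf{On}(o)$.

($\Leftarrow$) Let $\mathcal C$ be an optimal censor without $\mathsf{On}(o)$. Let $\mathcal I$ be a universal model of $\mathcal T\cup\mathcal C$, and let $\pi:\mathcal I\to M$ be a homomorphism. By (1), $\mathsf{Mark}$, $\mathsf{Full}$ and $\mathsf{Acc}$ are empty in $\mathcal I$.

Let $\mathcal G$ consist of $\mathsf{On}(o)$ and the atoms $\mathsf{Mark}(d)$ for all cell constants. Adding $\mathcal G$ to $\mathcal I$ and closing under the four inclusions for $\mathsf{Full}$ and $\mathsf{Acc}$ gives a universal model $\mathcal I'$ of $\mathcal T\cup\mathcal C\cup\mathcal G$. This theory satisfies (1) and (2). It also satisfies (4)–(7), whose predicates are unchanged. By Lemma 1(c) it violates (3), so $\mathsf{Acc}(o)$ holds in $\mathcal I'$.

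Let $\mathsf{Acc}(x)$ hold in $\mathcal I'$. Unfolding its derivation gives an edge $\mathsf{tape}(x,z_0)$, a $\mathsf{next}$-path $z_0,\dots,z_k$ with $\mathsf{Last}(z_k)$, and edges $\mathsf{val}(z_i,d_i)$ to marked elements for $1\le i\le k$. Only cell constants are marked. Moreover, $\pi(x)$ is a stack element and $\pi(z_i)=p_i$. Thus $k=n$ and $d_i\in\Delta_i$. Each $\mathit{cell}(x,d_i)$ holds in $\mathcal I$, so $(d_1,\dots,d_n)$ is a row by (4).

Fix such a row for every such $x$. Together with the stack $\pi(x)$, it defines a configuration. We show by induction on the derivation of $\mathsf{Acc}(x)$ that this configuration is accepting.

If the derivation uses $\mathsf{Leaf}(x)$, the state is final by (6). Otherwise it uses $\mathsf{succ}_{l,\gamma_l}(x,x_l)$ and $\mathsf{Acc}(x_l)$ for $l=1,2$. By (7), the row of $x$ chooses an allowed pair $(\iota_1,\iota_2)$, the row of $x_l$ results from $\iota_l$, and the stack operation of $\iota_l$ is $\gamma_l$. Since $\pi$ is a homomorphism, $\gamma_l$ turns $\pi(x)$ into $\pi(x_l)$. This completes the induction.

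By (5), the configuration of $o$ is the initial one, so the machine accepts. ∎

For the upper bounds we must search for the ABox $N$ of Lemma 2 without writing it down. We first express the consequences of $N$ in a restricted form of Datalog.

**Definition 4.** A *path program* is a constant-free Datalog program with input predicates, derived unary predicates $X$, derived binary predicates $P$, and goal predicates $G$. Its rules have the forms

$$\begin{aligned}
&\text{(U1)}&&X(x)\leftarrow\varphi(x), &&\text{(B1)}&&P(x,y)\leftarrow R(x,y),\varphi(x),\psi(y),\\
&\text{(U2)}&&X(x)\leftarrow R(x,y),\varphi(x),\psi(y), &&\text{(B2)}&&P(x,z)\leftarrow R(x,y),\varphi(x),\psi(y),P'(y,z),
\end{aligned}$$

and $G(\vec x)\leftarrow\beta$. Here $R$ is an input role, $\varphi$ and $\psi$ are conjunctions of unary atoms, and $\beta$ consists of unary atoms and derived binary atoms. The program is *forward* if no $R$ is an inverse.

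**Lemma 4.** *Let $\mathcal T$ be in $\mathcal{ELRI}$. There is a path program $\Pi$, depending only on $\mathcal T$ and $\mathcal P$, with the following properties.*

1. *Each BCQ $g\ne\bot$ that instantiates a body or head of $\mathcal P$ has a goal atom $G_g$, whose arguments are the constants of $g$. For every ABox $N$ consistent with $\mathcal T$, we have $\mathcal T\cup N\models g$ iff $\Pi$ derives $G_g$ from $N$.*
2. *Every rule has at most one input atom, and goal rules have none.*
3. *The derived binary predicates are $P_{s,s'}$, for $s,s'$ in a finite set. Draw an edge $(d,s)\to(d',s')$ when a (B1) rule yields $P_{s,s'}(d,d')$. Whatever the unary atoms are, the binary rules compute the transitive closure of these edges.*
4. *For $\mathcal{ELR}$, $\Pi$ is forward. For $\mathcal{ELHI}$, it has no (B2) rules.*

Next we summarize an ABox of any size by polynomially many bits. Fix a finite set $D$ of constants, and let $m\ge1$ bound the number of variable occurrences in the body of a goal rule of $\Pi$.

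**Definition 5.** A *labeled ABox* is an ABox with constants in $D$, together with derived unary atoms (*labels*) on its nulls and on $D$, such that the unary rules of $\Pi$ are satisfied. Isolated nulls are allowed. The derived binary predicates are computed by the binary rules.

A *pattern* over a set $B$ of terms is either

- one derived atom with arguments in $B$, or
- an existentially closed conjunction of derived atoms over $B$ and variables, in which every atom contains a variable and there are at most $m$ variable occurrences in all.

The *profile* $\mathrm{pr}_B(N)$ is the set of patterns over $B$ that hold in the labeled ABox $N$.

The number of patterns is polynomial in $|B|$. Patterns are preserved by homomorphisms that preserve labels.

Let $N_1,\dots,N_k$ be labeled ABoxes with distinguished sets of terms $B_i\supseteq D$. Let $f_i:B_i\to B$ be maps that fix $D$, send nulls to nulls and jointly cover $B$, such that terms with the same image have the same labels. The *gluing* of the $N_i$ is the union of their images, with all undistinguished nulls kept apart and outside $B$. By Lemma 4(2), it is a labeled ABox.

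**Lemma 5.** *The profile over $B$ of a gluing is obtained from the profiles $\mathrm{pr}_{B_i}(N_i)$ by an operation on sets of patterns that depends only on the maps $f_i$. For bounded $k$, this operation is computable in polynomial time. It is monotone.*

We write $\Theta\oplus\Theta'$ for this operation when $k=2$ and $B_1=B_2=B=D$, that is, when the gluing is a sum. For a set $\Theta$ of patterns over $D$, we use three notions.

- $\Theta$ is *closed* if $\Theta\oplus\Theta\subseteq\Theta$.
- A labeled ABox $N$ *fits* $\Theta$ if $\mathrm{pr}_D(N)\subseteq\Theta$ and its labels on $D$ are exactly the variable-free unary atoms of $\Theta$.
- $\Theta$ *triggers* $b$ if the head variables of some goal rule can be instantiated so that the head is $G_b$ and the body consists of variable-free atoms from $\Theta$ and at most one further pattern from $\Theta$.

By Lemma 5, the labeled ABoxes that fit a closed $\Theta$ are closed under sums. This lets the following nondeterministic algorithm treat its tasks independently.

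> **Algorithm 1: Refute$(\mathcal E,q,D)$**
>
> **Input:** an $\mathcal{ELRI}$ CQE instance $\mathcal E$, a BUCQ $q$, and a finite set $D$ of constants containing those of $\mathcal P$ and $q$.
>
> 1. Guess a closed set $\Theta$ of patterns over $D$.
> 2. For each true disjunct of $q$, guess a refutation with constants in $D$, and collect its tasks.
> 3. For each ground dependency $(b,h)$ over $D$ such that $\Theta$ triggers $b$: reject if $h$ is not true, and otherwise add the task $(\emptyset,h)$.
> 4. Accept iff each task is solved by some true labeled ABox that fits $\Theta$.

**Lemma 6.** *If some run of Algorithm 1 accepts, then $\mathcal E\not\models_{\rm SC}q$. If $q$ has a counterexample with all its constants in $D$, then some run accepts.*

*Proof.* Consider an accepting run. If it has no tasks, no disjunct of $q$ is true and we are done. Otherwise let $N$ be the sum of the labeled ABoxes from step 4. It is true, fits $\Theta$ and solves all tasks.

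Suppose that $\mathcal T\cup N\models b$ for a ground dependency $(b,h)$. Then $(b,h)$ is over $D$, and $\Pi$ derives $G_b$ from $N$. The labels of $N$ include all unary atoms that $\Pi$ derives, so $\Theta$ triggers $b$. Hence $(\emptyset,h)$ is a task, and $\mathcal T\cup N\models h$. Thus $\{N\}$ is a censor, and Lemma 2 applies.

Conversely, take a counterexample over $D$, and label its ABox $N$ with exactly the unary atoms derived by $\Pi$. Guess its refutations and $\Theta=\mathrm{pr}_D(N)$. This set is closed, because $N\oplus N$ maps to $N$. It triggers $b$ only if $\mathcal T\cup N\models b$, and then $\mathcal T\cup N\models h$. So step 3 does not reject, and $N$ solves all tasks. ∎

Steps 1–3 take nondeterministic polynomial time. Step 4 quantifies over infinitely many ABoxes, but it reduces to answering one ordinary query over the ontology. This query is a path program that generates only ABoxes that solve the task and fit $\Theta$.

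**Lemma 7.** *Let $(H,g)$ be a task of Algorithm 1, and let $\nu=|D|+|H|$. The test of step 4 for this task can be performed*

1. *in time doubly exponential in $|\mathcal A|+\nu$ for $\mathcal{ELRI}$;*
2. *in time exponential in $|\mathcal A|+\nu$ for $\mathcal{ELR}$ and $\mathcal{RL}$;*
3. *in time polynomial in $|\mathcal A|+\nu$ for $\mathcal{ELHI}$;*
4. *in time polynomial in $|\mathcal A|$ for $\mathcal{ELRI}$, if $\nu$ is bounded by a constant.*

**Theorem 1.** *In data complexity, SC-entailment and IC-entailment of BUCQs are*

- *coNP-complete for $\mathcal{EL}$ and $\mathcal{ELHI}$;*
- *ExpTime-complete for $\mathcal{ELR}$ and $\mathcal{RL}$;*
- *2ExpTime-complete for $\mathcal{ELRI}$.*

*The lower bounds hold for a query consisting of one ground atom.*

*Proof.* Let $D$ contain the constants of $\mathcal A$, $\mathcal P$ and $q$. By Lemmas 2 and 6, Algorithm 1 decides non-entailment. Its guesses and tasks have polynomial size. Lemma 7 gives the upper bounds, where in the last two cases we try all guesses. Hardness for coNP holds with the empty TBox [Cima et al., 2024a, Lemma 1]. The other lower bounds are Lemma 3. ∎

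### 4.2 Acyclic policies

Dependencies (1) and (2) in the proof of Lemma 3 form a cycle. We now show that cycles are necessary for intractability. We use the acyclicity condition of Cima et al. [2024a], read for our TBoxes.

**Definition 6.** The *dependency graph* has the predicates as its nodes. It has a *P-edge* from each predicate in the body of an ED to each predicate in its head. It has a *T-edge* from each predicate on the left of an inclusion to each predicate on its right. The policy is *acyclic for $\mathcal T$* if no cycle contains a P-edge.

Every set of denials is acyclic. So is the policy in the introduction, which shows that acyclicity does not bound the length of a counterexample. It does bound the number of its constants.

**Lemma 8.** *Let $\mathcal P$ be acyclic for an $\mathcal{ELRI}$ TBox $\mathcal T$. There is a number $c$, depending only on $\mathcal P$ and $q$, such that if $\mathcal E\not\models_{\rm SC}q$, then $q$ has a counterexample with at most $c$ constants.*

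*Proof.* Let $\mathcal C$ be optimal with $\mathcal T\cup\mathcal C\not\models q$, and let $h_0$ be a true disjunct. As long as $h_{j-1}$ is true, obtain $(b_j,h_j)$ from Lemma 1(c), this time with the singleton $\mathcal G=\{h_{j-1}\}$. This is possible because no $h_j$ belongs to $\mathcal C$. We get

$$\mathcal T\cup\mathcal C\cup\{h_{j-1}\}\models b_j\qquad\text{and}\qquad\mathcal T\cup\mathcal C\not\models b_j.$$

Call a predicate *relevant* to $b_j$ if a possibly empty path of T-edges leads from it to a predicate of $b_j$. We claim that $h_{j-1}$ contains a relevant predicate.

Suppose not. Take a model of $\mathcal T\cup\mathcal C$ that falsifies $b_j$, and make every irrelevant predicate hold everywhere. Every inclusion still holds: either its right side contains a relevant predicate, and its left side is unchanged, or its right side now holds everywhere. The new interpretation satisfies $\mathcal C$ and $h_{j-1}$ and falsifies $b_j$. This is a contradiction, since negative axioms do not affect the BCQs entailed by a consistent theory.

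So a path of T-edges leads from a predicate of $h_{j-1}$ into $b_j$, and P-edges lead from there to all predicates of $h_j$. If two of the ground dependencies came from the same ED, these paths would close a cycle through a P-edge. Hence we obtain a refutation of length at most $|\mathcal P|$.

Let $D$ consist of the constants in $\mathcal P$, $q$ and these refutations. Its size is bounded in terms of $\mathcal P$ and $q$. As in Lemma 2, choose a finite sum $N$ of members of $\mathcal C$ that solves all tasks. Replace each constant of $N$ outside $D$ by its own fresh null. The result still follows from $\mathcal C$. It still solves the tasks, because neither the tasks nor $\mathcal T$ mention the replaced constants.

Finally, add heads as in Lemma 2 until $\{N\}$ is a censor. Each constant of an added head occurs in $\mathcal P$ or in a body entailed by $\mathcal T\cup N$, so it belongs to $D$. ∎

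**Theorem 2.** *For $\mathcal{ELRI}$ TBoxes and acyclic policies, SC-entailment and IC-entailment of BUCQs are in PTime in data complexity. They are PTime-hard already for a TBox that is in both $\mathcal{EL}$ and $\mathcal{RL}$.*

*Proof.* By Lemmas 6 and 8, it suffices to run Algorithm 1 for polynomially many sets $D$ of bounded size. For each of them there are boundedly many guesses, and all tasks have bounded size. Lemma 7(4) applies.

With the empty policy, both problems are ordinary entailment. This is PTime-hard for inclusions of the forms $A\sqcap A'\sqsubseteq B$ and $\exists r.A\sqsubseteq B$ [Calvanese et al., 2013]. ∎

## 5 Undecidability results

The logic $\mathcal{ELRI}$ is regular, Horn and free of equality. We show that decidability can fail when any one of these restrictions is given up.

**Theorem 3.** *In each of the following cases there are fixed $\mathcal T$, $\mathcal P$ and $q$ such that it is undecidable, given $\mathcal A$, whether $\langle\mathcal T,\mathcal A,\mathcal P\rangle\models_{\rm SC}q$.*

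- *(a) $\mathcal T$ is in $\mathcal{EL}$ with unrestricted role chains, $\mathcal P$ consists of two denials, and $q$ is a ground atom.*
- *(b) $\mathcal T$ is in $\mathcal{ALC}$, $\mathcal P$ is one denial, and $q$ is a ground atom.*
- *(c) $\mathcal T$ is in OWL 2 RL, with functionality and hasValue restrictions but no role chains, and $q$ is a union of three BCQs.*

*In cases (a) and (b), the same holds for IC-entailment.*

All three proofs use one encoding. Fix a deterministic Turing machine with an undecidable halting problem. Write its configurations as rows whose letters are windows of three adjacent cells, using marked copies of the letters for the input. This standard construction gives:

- an alphabet $\Lambda$ with a blank $\square$, a subalphabet $\Lambda_0$ containing an end letter $\dashv$, and a separator $\#\notin\Lambda$;
- a relation $V\subseteq\Lambda\times\Lambda$ in which every letter has a successor;
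- a regular language $L\subseteq\square^*\#(\Lambda^+\#)^+$ that uses no letter of $\Lambda_0$;
- for each input, a computable word $w\in(\Lambda_0\setminus\{\dashv\})^*{\dashv}$.

The language $L$ checks that windows overlap correctly, that the borders are blank and that the last row is halting. The relation $V$ checks one step of the machine.

A *tableau* is a word $\rho_1\#\cdots\rho_k\#\in wL$ whose rows $\rho_i\in\Lambda^+$ have equal length and in which $V$ relates the letters at equal positions of consecutive rows. If the machine halts, there are tableaux of every sufficiently large width. Otherwise there is none. In each case we show that a tableau exists iff $q$ is not SC-entailed.

*Proof of (a).* The words of $(\Lambda^+\#)^+$ that violate equal length or $V$ form a context-free language (cf. [Hartmanis, 1967]). Take a grammar for it with start symbol $S$ and no empty productions, and regard its symbols as role names.

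The TBox has $Y_1\circ\dots\circ Y_k\sqsubseteq X$ for each production $X\to Y_1\cdots Y_k$, and $\exists\lambda.\mathsf{On}\sqsubseteq\mathsf{On}$ for each terminal $\lambda$. The policy denies $S(a,b)$ and $\mathsf{On}(a)$, and $q=\mathsf{On}(b)$. The ABox consists of $\mathsf{On}(b)$ and the transition graph of an automaton for $wL$ with initial state $a$ and a single final state $b\neq a$.

A tableau, written as a path of nulls from $a$ to $b$, is true and forms a censor. No censor contains both this path and $\mathsf{On}(b)$.

Conversely, let an optimal censor $\mathcal C$ omit $\mathsf{On}(b)$. By Lemma 1(c), adding $\mathsf{On}(b)$ yields a new body, which must be $\mathsf{On}(a)$. So the sum of $\mathcal C$ contains a path of terminals from $a$ to $b$. Its label is in $wL$ because $\mathcal C$ is true. The grammar does not generate it because $\mathcal C$ is a censor. It is therefore a tableau. ∎

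*Proof of (b).* We adapt a device of Botoeva et al. [2019], in which a disjunction forces one query to have two matches that are shifted by one row.

Give each letter in row $i$ the index $i\bmod3$. Represent indexed letters by concept names $[\lambda,i]$, and $\#$ by $\mathsf{Sep}$. The ABox contains $\mathsf{On}(a)$, $\mathsf{Start}(a)$, $\mathsf{Sep}(a)$, $r(a,a)$, and an $r$-path leaving $a$ whose further elements spell $w$ with index 1.

The last element of this path carries the initial state of an automaton for the indexed version of $L$. Inclusions such as $Q\sqsubseteq\exists r.(Q'\sqcap[\lambda,i])$ unfold the automaton into a tree. On each branch, the separator that ends the first row also carries $\mathsf{Start}$. Each node that completes a word of $L$ carries $\mathsf{Choice}$, and we add

$$\mathsf{Choice}\sqsubseteq\mathsf{End}\sqcup\mathsf{More}.$$

The name $\mathsf{More}$ generates a further tree, whose branches spell all single nonempty indexed rows, each followed by a node with $\mathsf{Sep}$ and $\mathsf{End}$. For $(\lambda,\lambda')\in V$ and each index $i$, we introduce a *pair name* by

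$$[\lambda,i]\sqcup[\lambda',i+1]\sqsubseteq B_{\lambda,\lambda',i}.$$

A *probe* is a BCQ describing an $r$-path from $a$ of the following form. After some unlabeled steps comes an element with $\mathsf{Start}$ and $\mathsf{Sep}$. Then come one or more *blocks*, each a nonempty sequence of elements with one pair name each, followed by an element with $\mathsf{Sep}$. The last element also carries $\mathsf{End}$.

*Claim: some probe is true iff there is a tableau.*

Let $\rho_1,\dots,\rho_k$ be a tableau, and choose a row $\rho_{k+1}$ of $V$-successors of $\rho_k$. Take the probe whose $\mathsf{Start}$ element is at distance $|\rho_1|+1$ from $a$ and whose $i$-th block pairs $\rho_i$ with $\rho_{i+1}$ at index $i$, for $1\le i\le k$. In any model, consider the node that completes the tableau. If it satisfies $\mathsf{End}$, the probe matches by waiting on the loop at $a$ and then reading rows $1,\dots,k$. If it satisfies $\mathsf{More}$, the probe walks down row 1 and then reads rows $2,\dots,k+1$.

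Conversely, let a probe be true. Choosing $\mathsf{End}$ or $\mathsf{More}$ at each choice node determines a least model. A match ends at a choice node $d$ or in the $\mathsf{More}$-tree of one, and it depends only on the choice made at that $d$. So there is a $d$ that yields a match under both choices; otherwise we could choose so as to avoid all matches.

Let the branch to $d$ have $k$ rows. The match ending at $d$ shows that the probe has $k$ or $k-1$ blocks, and the other match shows that it has $k+1$ or $k$. So it has $k$ blocks, and block $i$ matches both row $i$ and row $i+1$. These rows thus have equal length. If $B_{\lambda,\lambda',i'}$ holds at a node of index $i$ and at a node of index $i+1$, then $i'\equiv i\pmod 3$ and the two letters are $\lambda$ and $\lambda'$. Hence the branch is a tableau, which proves the claim.

We complete the TBox with inclusions that detect probes. For each pair name $B$, add

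$$\begin{gathered}
\mathsf{On}\sqsubseteq\forall r.\mathsf{On},\qquad\mathsf{On}\sqcap\mathsf{Start}\sqcap\mathsf{Sep}\sqsubseteq Z_0,\qquad Z_0\sqcup Z_1\sqcup Z_2\sqsubseteq\forall r.(\neg B\sqcup Z_1),\\
Z_1\sqsubseteq\forall r.(\neg\mathsf{Sep}\sqcup Z_2),\qquad Z_2\sqcap\mathsf{End}\sqsubseteq\mathsf{Bad}.
\end{gathered}$$

Call the states of the generating automata, the names $[\lambda,i]$, $\mathsf{Choice}$ and $\mathsf{More}$ *hidden*, and add $X\sqsubseteq\mathsf{Bad}$ for every hidden $X$. None of these additions affects the claim. The policy denies $\exists x\,\mathsf{Bad}(x)$, and $q=\mathsf{On}(a)$.

A true probe is itself a model of the TBox, so it forms a censor. Together with $\mathsf{On}(a)$ it entails $\exists x\,\mathsf{Bad}(x)$, so $q$ is not SC-entailed.

Conversely, let an optimal censor $\mathcal C$ omit $\mathsf{On}(a)$. It mentions no hidden name. So its sum with $\mathsf{On}(a)$, closed under the detecting inclusions, is a model of the TBox. By Lemma 1(c), this model contains a $\mathsf{Bad}$-atom. Each detecting step uses exactly one premise over $\mathsf{On},Z_0,Z_1,Z_2$, so the derivation of that atom is a chain. The chain starts from the added atom $\mathsf{On}(a)$, since $\mathcal C$ is a censor. It therefore traces a probe in the sum of $\mathcal C$, and this probe is true. ∎

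*Proof of (c).* We use three paths and let each disjunct of $q$ merge a different pair of them. Indices $j\in\{1,2,3\}$ are taken cyclically.

The role $f$ is functional and inverse functional, and $s_1,s_2,s_3$ are functional. Let $\lhd$ be a new end marker. For each $j$ and each $\lambda\in\Lambda\cup\{\#,\lhd\}$, the TBox contains

$$\exists s_j^-.\top\sqsubseteq S_j,\qquad S_j\sqsubseteq\forall f.S_j,\qquad A^j_\lambda\sqsubseteq S_j.$$

It also contains three *checkers*. These are deterministic automata with disjoint sets of state names. They move along $f$ by inclusions $Z\sqcap C\sqsubseteq\forall f.Z'$ and succeed by inclusions $Z\sqcap C\sqsubseteq\mathsf{Bad}$, where $C$ is a conjunction of names $A^j_\lambda$. Checker $j$ has an initial state $Z_j$, and a state $Y_j$ that a run visits at most once, with

$$Y_j\sqsubseteq\exists s_{j+1}^-.\{o\}.$$

- For $j=1,2$, we have $Y_j=Z_j$. The checker reads $A^j_\lambda\sqcap A^{j+1}_\lambda$ as the letter $\lambda$, and succeeds on the words of $(\Lambda_0\setminus\{\dashv\})^*{\dashv}\,L\,{\lhd}$.
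- Checker 3 reads names $A^3_\lambda$ up to the first $\#$, and is in state $Y_3$ at the next element. From there it reads pairs $A^1_\lambda\sqcap A^3_{\lambda'}$ with $(\lambda,\lambda')\in V\cup\{(\#,\#)\}$, and succeeds on reaching $A^3_\lhd$.

Let $q_j=\exists x\,(s_j(o,x)\wedge Z_j(x))$ and $q=q_1\vee q_2\vee q_3$. The policy denies $\exists x\,\mathsf{Bad}(x)$, and denies $\exists x\,(A^j_\lambda(x)\wedge A^j_{\lambda'}(x))$ for $\lambda\ne\lambda'$. For each $j$ and each state $Z$ of checker $j$, it also contains

$$K\,\exists x\,Z(x)\to Kq_j,\qquad K\,\exists x\,(S_j(x)\wedge S_{j+1}(x))\to Kq_j,\qquad K\,\exists x,y\,(s_j(o,x)\wedge f(y,x))\to Kq_3 .$$

Let $n=|w|+1$. The ABox contains an $f$-cycle $c_1,\dots,c_n$ and the atoms $s_j(o,c_1)$ and $Z_j(c_1)$. It contains all atoms $A^j_\lambda(c_i)$, subject to two restrictions: a letter of $\Lambda_0$ is allowed at $c_i$ only if it is the $i$-th letter of $w$, and $\#$ is allowed only at $c_n$. The states $Y_j$ are then derived only at $c_1$, so the ontology is consistent.

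Suppose there is a tableau $\alpha$. We may assume that $n$ divides its width plus one. Let $N$ consist of three disjoint $f$-paths of nulls, where path $j$ starts at an $s_j$-successor of $o$ and spells $\alpha{\lhd}$ with the names $A^j_\lambda$. Winding the paths around the cycle shows that $N$ is true. It entails no body of the policy, so it forms a censor. Adding any $q_j$ makes checker $j$ succeed. An optimal censor extending $\{N\}$ thus entails no $q_j$. As the TBox is Horn, it does not entail $q$.

Conversely, let $\mathcal C$ be an optimal censor that entails no $q_j$, and let $\mathcal I$ be the chase of $\mathcal T\cup\mathcal C$. No body of the policy holds in $\mathcal I$. Let *path $j$* be the maximal $f$-path from the $s_j$-successor of $o$; it is empty if there is no such successor. We have the following facts.

- The first element of path $j$ has no $f$-predecessor. So the path is simple and is a whole connected component of $f$.
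- Its elements satisfy $S_j$ and no other $S_i$. So the three paths are disjoint, and an element of path $j$ carries at most one letter, which has superscript $j$.
- Its elements map into the cycle, so they have no outgoing $s_i$-edges.
- No state name holds in $\mathcal I$.

Adding $q_j$ therefore starts one run of checker $j$ on path $j$. If the run reaches $Y_j$, path $j+1$ is merged with path $j$ from that element on, and nothing else is merged. No element gets two letters with the same superscript. The only new combination of names $S_i$ is $S_j\sqcap S_{j+1}$. A first element gains a predecessor only if $j=3$.

So every body that now holds, other than $\exists x\,\mathsf{Bad}(x)$, has head $q_j$. By Lemma 1(c), checker $j$ succeeds, and this is so for each $j$.

By checkers 1 and 2, all three paths begin with the same word $\alpha{\lhd}$, where $\alpha\in(\Lambda_0\setminus\{\dashv\})^*{\dashv}\,L$. The paths map to the cycle starting at $c_1$, so $\alpha\in wL$. By checker 3, any two letters of $\alpha$ at distance $|\rho_1|+1$ are related by $V\cup\{(\#,\#)\}$, where $\rho_1$ is the first row. Hence $\alpha$ is a tableau. ∎

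## 6 Conclusions

Beyond DL-Lite, the cost of skeptical CQE depends on features that leave ordinary query answering polynomial in the data. Under arbitrary EDs, transitive roles raise the data complexity from coNP to ExpTime. Combined with inverse roles and existential axioms, they raise it to 2ExpTime. The acyclicity condition of Cima et al. [2024a] removes these costs throughout $\mathcal{ELRI}$, and reduces the problem to polynomially many ordinary queries of bounded size.

Our lower bounds apply to the OWL 2 profiles as standardized. Our upper bounds do not cover nominals, self restrictions, reflexive roles, keys, datatypes or inclusions $\top\sqsubseteq C$, and the ExpTime bound for $\mathcal{ELR}$ does not cover range restrictions. For full OWL 2 RL, we leave open the decidability of IC-entailment and of entailment under acyclic policies.

## References

- M. Bienvenu, D. Calvanese, M. Ortiz, M. Šimkus. Nested regular path queries in description logics. *KR*, 2014. arXiv:1402.7122.
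- M. Bienvenu, D. Figueira, P. Lafourcade. How hard is it to decide if a fact is relevant to a query? *KR*, 2026. arXiv:2604.22422.
- M. Bienvenu, M. Ortiz, M. Šimkus. Regular path queries in lightweight description logics: complexity and algorithms. *J. Artif. Intell. Res.* 53, 2015.
- J. Biskup, P. A. Bonatti. Controlled query evaluation for enforcing confidentiality in complete information systems. *Int. J. Inf. Secur.* 3(1), 2004.
- P. A. Bonatti, L. Sauro. A confidentiality model for ontologies. *ISWC*, 2013.
- E. Botoeva, C. Lutz, V. Ryzhikov, F. Wolter, M. Zakharyaschev. Query inseparability for ALC ontologies. *Artif. Intell.* 272, 2019. arXiv:1902.00014.
- D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, R. Rosati. Data complexity of query answering in description logics. *Artif. Intell.* 195, 2013.
- D. Calvanese, G. De Giacomo, M. Y. Vardi. Decidable containment of recursive queries. *Theor. Comput. Sci.* 336(1), 2005.
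- A. K. Chandra, D. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.
- S. Chaudhuri, M. Y. Vardi. On the equivalence of recursive and nonrecursive Datalog programs. *J. Comput. Syst. Sci.* 54(1), 1997.
- G. Cima, D. Lembo, L. Marconi, R. Rosati, D. F. Savo. Controlled query evaluation through epistemic dependencies. arXiv:2405.02458, 2024a. Conference version: Enhancing controlled query evaluation through epistemic policies, *IJCAI*, 2024.
- G. Cima, D. Lembo, R. Rosati, D. F. Savo. Controlled query evaluation in description logics through consistent query answering. *Artif. Intell.* 334, 2024b.
- M. Console, M. Lenzerini. Epistemic integrity constraints for ontology-based data management. *AAAI*, 2020.
- B. Cuenca Grau, E. Kharlamov, E. V. Kostylev, D. Zheleznyakov. Controlled query evaluation for Datalog and OWL 2 profile ontologies. *IJCAI*, 2015. arXiv:1504.06529.
- J. Hartmanis. Context-free languages and Turing machine computations. *Proc. Symp. Appl. Math.* 19, 1967.
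- I. Horrocks, O. Kutz, U. Sattler. The even more irresistible SROIQ. *KR*, 2006.
- R. E. Ladner, R. J. Lipton, L. J. Stockmeyer. Alternating pushdown and stack automata. *SIAM J. Comput.* 13(1), 1984.
- D. Lembo, R. Rosati, D. F. Savo. Revisiting controlled query evaluation in description logics. *IJCAI*, 2019.
- L. Marconi, F. Ricci, R. Rosati. CQE under epistemic dependencies: algorithms and experiments. *ISWC*, 2025.
- B. Motik, B. Cuenca Grau, I. Horrocks, Z. Wu, A. Fokoue, C. Lutz. *OWL 2 Web Ontology Language Profiles*, second edition. W3C Recommendation, 2012.
- M. Ortiz, S. Rudolph, M. Šimkus. Query answering in the Horn fragments of the description logics SHOIQ and SROIQ. *IJCAI*, 2011.
- G. L. Sicherman, W. de Jonge, R. P. van de Riet. Answering queries without revealing secrets. *ACM Trans. Database Syst.* 8(1), 1983.

## Appendix

### Auxiliary notions and results

**Lemma 9.** *Fix an $\mathcal{ELRI}$ TBox $\mathcal T$ and a bound on the number of atoms per rule. Given an ABox $\mathcal A'$ and a path program $\Pi'$ with a nullary goal, one can decide whether $\Pi'$ derives its goal in $M(\mathcal A')$*

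- *(a) in time exponential in $|\mathcal A'|+|\Pi'|$, and in polynomial time if $|\Pi'|$ is bounded;*
- *(b) in time polynomial in $|\mathcal A'|+|\Pi'|$ if $\mathcal T$ is in $\mathcal{RL}$, or if $\mathcal T$ is in $\mathcal{ELR}$ and $\Pi'$ is forward.*

*Proof.* Replace each input atom $R(x,y)$ by rules that run an automaton for $L_R$. This gives a path program of polynomial size, to be evaluated in $U(\mathcal A')$. In the $\mathcal{ELR}$ case of (b), it is still forward.

(a) The unary rules are $\mathcal{ELHI}$ inclusions with new concept names on the right. Closing $U(\mathcal A')$ under them gives a universal model of $\mathcal A'$, $\mathcal T_0$ and these inclusions. The binary rules form a finite automaton with tests, so each goal rule is a C2RPQ. Apply Proposition 2, treating the nulls of $\mathcal A'$ as constants.

(b) For $\mathcal{RL}$, the structure $U(\mathcal A')$ has only the terms of $\mathcal A'$, and bottom-up evaluation takes polynomial time.

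For $\mathcal{ELR}$, a forward walk that enters the subtree of a non-root node $d$ never leaves it. So the derived unary atoms at $d$ depend only on the type of $d$. All derived unary atoms can therefore be computed on the finite structure in which non-root nodes of equal type are merged.

Now fix a goal rule, and view the binary rules as an automaton with tests. The part of a match inside the subtree of $d$ has a *description*. It consists of the set $Y$ of variables placed in the subtree and, for each atom $P(x,y)$ with $y\in Y$ and $x\notin Y$, the state in which its walk reaches $d$. No atom $P(x,y)$ has $x\in Y$ and $y\notin Y$. Since the rule has bounded size, there are polynomially many descriptions.

A description is realizable at $d$ iff it can be assembled as follows: place some variables at $d$, distribute the others among boundedly many children with realizable descriptions, and follow each walk for one edge. So the realizable pairs of a type and a description are computed by a polynomial least fixpoint.

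Finally, distribute the variables of the rule among terms of $\mathcal A'$ and children of such terms with realizable descriptions. There are polynomially many ways to do so. The remaining parts of the walks are checked by reachability in $\mathcal A'$. ∎

### Proofs of theorems and lemmas

**Proof of Lemma 4.** We eliminate the trees $U_\tau$ by recording their loops, as in [Bienvenu et al., 2015]. Types range over the concept names of $\mathcal T_0$ and $\mathcal P$. For each such name $A$ we use a derived predicate $A^*$, and we write $\tau^*(x)$ for $\bigwedge_{A\in\tau}A^*(x)$.

*Unary rules.* We take

- $A^*(x)\leftarrow A(x)$, unless $A$ is one of the fresh names of $\mathcal T_0$;
- $B^*(x)\leftarrow A_1^*(x),\dots,A_k^*(x)$ whenever $\mathcal T_0\models A_1\sqcap\dots\sqcap A_k\sqsubseteq B$;
- $B^*(x)\leftarrow R(x,y),A^*(y)$ for each $\exists R.A\sqsubseteq B$ in $\mathcal T_0$, omitting the last atom if $A$ is $\top$.

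These rules are sound, and attaching the trees $U_\tau$ to their least fixpoint yields a model of $\mathcal T_0$. So they compute the type of every term.

*Binary rules.* Let $\mathfrak A$ be the disjoint union of automata without empty transitions for the languages $L_r$, where $r$ ranges over the role names of $\mathcal T$ and $\mathcal P$. Suppose that a possibly empty closed walk at the root of $U_\tau$, followed by the letter $R$, leads $\mathfrak A$ from $s$ to $s'$. Then we add, for every state $s''$,

$$P_{s,s'}(x,y)\leftarrow R(x,y),\tau^*(x),\qquad P_{s,s''}(x,z)\leftarrow R(x,y),\tau^*(x),P_{s',s''}(y,z).$$

Thus $P_{s,s'}(d,d')$ is derived iff some walk in $U(N)$ from $d$ to $d'$, whose last step is an atom of $N$, leads $\mathfrak A$ from $s$ to $s'$.

*Goal rules.* Let $p(\vec x)$ be a body or head of $\mathcal P$ other than $\bot$, with its constants replaced by further free variables. Consider a match of $p$ in $M(N)$ that sends $\vec x$ to terms of $N$. Group the variables according to the tree in which they land.

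Each role atom $r(y,y')$ is witnessed by a walk with label in $L_r$. Either this walk uses no atom of $N$, or it has three parts:

1. a walk inside the tree of $y$, from $y$ to the root, leading from the initial state for $L_r$ to some state $s$;
2. a walk described by some $P_{s,s'}$;
3. a walk inside the tree of $y'$, from the root to $y'$, leading from $s'$ to a final state.

A *record* consists of a grouping of the variables, a type for each group, and, for each role atom, either the mark "inside" or a pair $(s,s')$. There are finitely many records. A record is *valid* if each group can be mapped into its tree $U_\tau$, with the free variables at the root, so that the concept atoms hold and all inside walks, first parts and third parts exist. Validity does not depend on $N$.

Each valid record yields a goal rule with one variable per group. Its body contains $\tau^*$ for each group and $P_{s,s'}$ for each atom with a pair $(s,s')$. Its head lists the groups of $\vec x$. Every variable occurs in the body, because $U_\emptyset$ has no atoms. These rules are complete by construction. They are sound because $U_\tau$ maps into the tree of any term whose type contains $\tau$.

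Properties 2 and 3 are now immediate. For $\mathcal{ELR}$, neither $\mathcal T_0$ nor $\mathfrak A$ uses inverses. For $\mathcal{ELHI}$, all words of $L_r$ have length one. We can then choose $\mathfrak A$ without consecutive transitions, so the (B2) rules never fire and may be dropped. ∎

**Proof of Lemma 5.** By Lemma 4(3), derived binary atoms correspond to paths, and each edge of a path comes from one $N_i$. Cut a path at its visits to $B$. Each segment then comes from a single $N_i$. So the variable-free atoms of the gluing are obtained from the images of the variable-free atoms of the $N_i$ by closing under

$$P_{s,s'}(t,t')\wedge P_{s',s''}(t',t'')\to P_{s,s''}(t,t'').$$

Now consider a match of a pattern with variables. If a variable is matched in $B$, substitute its image for it. Every other variable is matched to an undistinguished null of one $N_i$.

If the path of a binary atom avoids $B$, it lies in one $N_i$. Otherwise, cut it at its first and last visit to $B$. This replaces the atom by at most three atoms, of which the middle one is variable-free and each outer one comes from one $N_i$. No variable occurrence is duplicated.

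Hence the pattern holds in the gluing iff, for one of the polynomially many ways to substitute, distribute and cut,

- all resulting variable-free atoms hold, and
- for each $i$, the remaining atoms assigned to $N_i$, if any, form the $f_i$-image of a pattern in $\mathrm{pr}_{B_i}(N_i)$.

This criterion makes sense for arbitrary sets of patterns, and it is monotone in them. ∎

**Proof of Lemma 7.** Rename the nulls of $H$ apart from all others. The *parameters* are the elements of $D$ and the nulls of $H$. We call a true labeled ABox that fits $\Theta$ and solves $(H,g)$ a *witness*.

*Step 1: expansions.* An *annotated rule* is a rule of $\Pi$ in which each variable is assigned either a parameter or a set of labels. Variables of the second kind are *anonymous*. We impose three conditions.

- After substituting the parameters, the input atom of the rule, if any, either belongs to $H$ or contains no null of $H$. It is *given* if it belongs to $H$, and *new* otherwise.
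- The *local ABox* of the rule is a labeled ABox. It consists of the new atom, if any, the anonymous variables read as nulls with their labels, and the labels that $\Theta$ prescribes for $D$.
- In a goal rule, the substituted head is $G_g$.

An *expansion* is a finite tree of annotated rules with a goal rule at the root. A node has one child for each derived atom in its body, and the head of that child has the same predicate. The head variables of the child are *linked* to the corresponding arguments of the atom. Linked variables must have the same annotation.

The links generate equivalence *classes* of variables. An expansion is *reduced* if no branch contains two nodes with the same unary head predicate and with head variables in the same class. Let $N_e$ be the labeled ABox obtained by gluing the local ABoxes of an expansion $e$ along the links. We need two facts.

(i) *If $N_e$ is true and fits $\Theta$, it is a witness.* Indeed, $e$ is a derivation of $G_g$ from $N_e\oplus H$, and Lemma 4 applies.

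(ii) *If there is a witness $N$, then for some reduced expansion $e$ the ABox $N_e$ is true and fits $\Theta$.* Take a smallest derivation tree of $G_g$ from $N\oplus H$. Annotate each variable with its value if that is a parameter, and otherwise with the labels of its value in $N$. This gives an expansion $e$, which is reduced by minimality. The values define a homomorphism from $N_e$ to $N$ that preserves labels.

*Step 2: from automata to programs.* Call a deterministic bottom-up tree automaton over annotated rules *adequate* if it accepts only expansions $e$ such that $N_e$ fits $\Theta$, and accepts all reduced expansions with this property.

Let $\mathcal A'$ extend $\mathcal A$ with a copy of $H$ over fresh primed predicates, and with an atom $\mathsf{Name}_t(t)$ for each parameter $t$, where the predicates $\mathsf{Name}_t$ are fresh. On the old predicates, $M(\mathcal A')$ and $M(\mathcal A)$ agree.

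Given an adequate automaton, we build a program $\Pi'$. For each transition that reads an annotated rule $\rho$ and passes from states $\sigma_1,\dots,\sigma_k$ to $\sigma$, take the rule underlying $\rho$ and change it as follows.

- Give its head predicate the superscript $\sigma$, and its $i$-th derived body atom the superscript $\sigma_i$.
- Prime its input atom if that atom is given.
- Add $\mathsf{Name}_t(x)$ for each variable $x$ annotated with a parameter $t$, except for the variable $z$ of a (B2) rule. That variable is tested in the (B1) rule that ends the path.

Goal rules are kept only for accepting $\sigma$, and they receive a common nullary head.

Every rule keeps its form, so $\Pi'$ is a path program, and it is forward if $\Pi$ is. Its rules have boundedly many atoms. Its size is polynomial in $\nu$ and the number of states.

A derivation of the goal of $\Pi'$ in $M(\mathcal A')$ amounts to an accepted expansion $e$ together with a homomorphism from $N_e$, without its labels, to $M(\mathcal A)$. By (i) and (ii), a witness exists iff $\Pi'$ derives its goal in $M(\mathcal A')$.

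*Step 3: items 1, 2 and 4.* Let the state of a subtree consist of its annotated head and the profile of its glued ABox over $D$ and the anonymous head variables. By Lemma 5, this state is computable in polynomial time from the rule at the root of the subtree and the states of the children. We glue the children to the local ABox and then discard the patterns that mention anonymous variables outside the head. At a goal rule, the automaton accepts iff the profile is contained in $\Theta$.

This automaton is adequate and has $2^{\mathrm{poly}(\nu)}$ states. Lemma 9(a) gives items 1 and 4, and Lemma 9(b) gives item 2.

*Step 4: a small automaton for $\mathcal{ELHI}$.* Now $\Pi$ has no (B2) rules. Let $\kappa$ be the number of its derived unary predicates, and put $\ell=m(\kappa+2)$. The *window* of a node consists of the top $\ell$ levels of its subtree.

In a reduced expansion, the nodes containing variables of one class form a connected set with at most $\kappa+2$ levels. These are the topmost node, possibly a (B1) node, and at most $\kappa$ unary nodes. If an expansion is not reduced, some window already shows a repetition.

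Let $e$ be reduced, and consider a match of a pattern in $N_e$. Each binary atom of the pattern is witnessed by a single atom of $N_e$, so the match involves at most $m$ nulls. Split the match into parts that are connected through nulls. Different parts share only constants, and each part lies in the ABox glued from one window. Conversely, the ABox of every window maps to $N_e$, preserving labels.

So $N_e$ has the same profile over $D$ as the sum of the ABoxes of its windows. Since $\Theta$ is closed, $N_e$ fits $\Theta$ iff each of these ABoxes does.

Take as states the windows that show no repetition and whose ABox fits $\Theta$, and let the automaton compute the window of each node. It is adequate. A window contains boundedly many parameters, so the automaton and $\Pi'$ are computable in polynomial time.

*Step 5: item 3.* It remains to evaluate this $\Pi'$ in polynomial time. Call a unary rule of $\Pi'$ *pure* if its transition mentions no parameter. There are boundedly many pure rules.

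In $\mathcal{ELHI}$, edges of $M(\mathcal A')$ join only elements that are adjacent in $U(\mathcal A')$. If an impure unary rule fires, the top $\ell+1$ levels of its derivation contain a test $\mathsf{Name}_t$. So it fires only within distance $\ell+2$ of a term of $\mathcal A'$.

Let $\mathcal A''$ be the part of $U(\mathcal A')$ within this distance, with its elements regarded as constants. It has polynomial size. By Proposition 1(1), $U(\mathcal A')$ is a universal model of $\mathcal T_0\cup\mathcal A''$.

We compute a set $J$ of derived unary atoms over $\mathcal A''$. Starting from $J=\emptyset$, repeat the following two steps until nothing changes.

1. Apply the impure unary rules to $J$ and the restriction of $M(\mathcal A')$ to the elements of $\mathcal A''$.
2. Add all atoms over $\mathcal A''$ that the pure rules derive from $J$ in $M(\mathcal A')$.

The second step is entailment from $\mathcal A''\cup J$ under a TBox of bounded size, as in the proof of Lemma 9(a). So it takes polynomial time, and there are polynomially many rounds.

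At the end, the closure of $J$ under the pure rules is the least fixpoint of all unary rules, because impure rules fire only inside $\mathcal A''$. Unfolding the (B1) rules in the goal rules gives polynomially many CQs of bounded size. We evaluate each of them over $\mathcal A''\cup J$ and the same TBox, again by Proposition 2. ∎
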